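# Solving Sparse MDPs in Subquadratic Time with Rescaled Mirror Prox

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a primal-dual mirror-prox framework for solving explicitly given Markov decision processes (MDPs) to high precision. For a $\gamma$-discounted MDP with $A_{\rm tot}$ state-action pairs and $\mathrm{nnz}(P)$ nonzero transition probabilities, it finds an $\epsilon$-optimal deterministic policy in time $\widetilde O(\mathrm{nnz}(P)\,A_{\rm tot}^{3/4})$. The horizon $(1-\gamma)^{-1}$ and the accuracy enter only through logarithms. On sparse MDPs with $n$ states this is $\widetilde O(n^{7/4})$, whereas all published methods known to us with such a dependence on the horizon take at least $n^2$ time. The result extends to mixing average-reward MDPs and to MDPs with up to $\sqrt{A_{\rm tot}}$ linear constraints. It rests on a bound for the subdeterminants of the policy-evaluation operator, and on a general method that turns such a bound into a fast linear programming algorithm.

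## 1 Introduction

Discounted MDPs (DMDPs) and average-reward MDPs (AMDPs) are the standard models of planning under uncertainty [1]. Both are linear programs, and it is natural to ask how much convex optimization can gain from their structure. Jin and Sidford [2] studied this question through stochastic mirror descent on a saddle-point formulation. They left open the optimal sample complexity, the design of high-precision methods, and the choice of parameters on which the complexity should depend. The sample complexity has since been settled, even for model-free algorithms [3, 4, 5].

This paper concerns the time needed to reach high precision. Known algorithms fall into two families. Value iteration and its variance-reduced forms take time nearly linear in the input size but polynomial in the horizon. Linear programming methods depend logarithmically on the horizon, but they use dense linear algebra and take time at least quadratic in the number of states, however sparse the input is.

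We show that a logarithmic dependence on the horizon is compatible with subquadratic time. Our method follows the central path in long steps and takes each step by entropic mirror prox. It accesses the transition matrix only through $\widetilde O(A_{\rm tot}^{3/4})$ policy evaluations, and it does not use fast matrix multiplication.

### 1.1 Problem Setup

An MDP consists of the following.

- $\mathcal S$ is a set of $n$ states.
- $\mathcal A$ is the disjoint union of nonempty action sets $\mathcal A_i$, $i\in\mathcal S$. We write $A_{\rm tot}=|\mathcal A|$, and $i(a)$ for the state of action $a$.
- $P\in\mathbb R^{\mathcal A\times\mathcal S}$ is the row-stochastic transition matrix, given as a list of nonzero entries.
- $r\in[0,1]^{\mathcal A}$ is the reward vector.
- $\gamma\in(0,1]$ is the discount factor, with $\gamma=1$ denoting an AMDP.

Let $\hat I\in\mathbb R^{\mathcal A\times\mathcal S}$ have $a$-th row $e_{i(a)}^\top$. A policy $\pi$ is described by a matrix $\Pi\in\mathbb R^{\mathcal S\times\mathcal A}$ whose $i$-th row is a distribution on $\mathcal A_i$. We set $P^\pi=\Pi P$.

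For $\gamma<1$, the value of $\pi$ and its occupancy measure from an initial distribution $q_0$ are
$$v^\pi=(I-\gamma P^\pi)^{-1}\Pi r,\qquad \mu^\pi_\gamma=(1-\gamma)\Pi^\top(I-\gamma P^\pi)^{-\top}q_0 .$$
The policy is *$\epsilon$-optimal* if $v^\pi\ge v^{\pi'}-\epsilon\mathbf 1$ for every policy $\pi'$.

An AMDP is *mixing*, with a given integer bound $t_{\rm mix}$, if every policy has a stationary distribution $\nu^\pi$ satisfying $\|(P^\pi)^{t_{\rm mix}}-\mathbf 1(\nu^\pi)^\top\|_\infty\le 1/2$. We then put $\mu_1^\pi=\Pi^\top\nu^\pi$, and call $\pi$ $\epsilon$-optimal if $r^\top\mu^\pi_1$ is within $\epsilon$ of its maximum.

Time is counted in operations on real numbers, including $\exp$, $\ln$ and square roots. The notation $\widetilde O$ hides factors polylogarithmic in $A_{\rm tot}$, $1/\epsilon$, $1/\delta$, and $(1-\gamma)^{-1}$ or $t_{\rm mix}$. Throughout, $\epsilon,\delta\in(0,1)$.

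### 1.2 Main Results

**Theorem 1.** *There is an algorithm that, given a DMDP, returns with probability $1-\delta$ an $\epsilon$-optimal deterministic policy in time $\widetilde O(\mathrm{nnz}(P)A_{\rm tot}^{3/4})$.*

**Theorem 2.** *The same holds for mixing AMDPs.*

The framework also handles linear constraints on the occupancy measure.

**Theorem 3.** *Consider a DMDP with an initial distribution, or a mixing AMDP. Let $D\in[-1,1]^{\mathcal A\times K}$ and $c\in[-1,1]^K$, where $K\le\sqrt{A_{\rm tot}}$. With probability $1-\delta$, a randomized policy that maximizes $\min_k(D^\top\mu^\pi_\gamma-c)_k$ up to error $\epsilon$ can be found in time $\widetilde O((\mathrm{nnz}(P)+\mathrm{nnz}(D))A_{\rm tot}^{3/4})$.*

After scaling $D$, this includes the constrained problem of [2, Section 5]. To maximize a reward subject to constraints, add $r$ as a column of $D$ and binary search on its threshold.

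| Method | Runtime, up to logarithms | If $\mathrm{nnz}(P)=O(n)$ |
|---|---|---|
| Value iteration [1] | $\mathrm{nnz}(P)(1-\gamma)^{-1}$ | $n(1-\gamma)^{-1}$ |
| Truncated variance reduction [6] | $\mathrm{nnz}(P)+A_{\rm tot}(1-\gamma)^{-2}$ | $n(1-\gamma)^{-2}$ |
| Proximal reward method [7] | $\mathrm{nnz}(P)+\sqrt{\mathrm{nnz}(P)A_{\rm tot}}\,(1-\gamma)^{-1}$ | $n(1-\gamma)^{-1}$ |
| Interior point method [8] | $\mathrm{nnz}(P)\sqrt n+n^{2.5}$ | $n^{2.5}$ |
| Robust interior point method [9] | $nA_{\rm tot}+n^{2.5}$ | $n^{2.5}$ |
| Matrix multiplication methods [10] | $A_{\rm tot}^{\omega+o(1)}$ | $n^{\omega+o(1)}$ |
| **Theorem 1** | $\mathrm{nnz}(P)A_{\rm tot}^{3/4}$ | $n^{1.75}$ |

*Table 1: High-precision algorithms for DMDPs. Here $\omega\ge2$ is the matrix multiplication exponent.*

### 1.3 Technique Overview

Write $m=A_{\rm tot}$ and $M=\hat I-\gamma P$. A standard interior point method solves $\widetilde O(\sqrt m)$ systems in $M^\top X^2M$, where $X$ is diagonal. These are not Laplacian systems. Indeed, $M$ may contain averaging rows of the kind that Kyng and Zhang [11] use to encode general linear equations. Policy evaluation, in contrast, takes nearly linear time, and it gives an oblique projector onto the range of $XM$. We exploit this projector in three steps.

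*Subdeterminants.* When the diagonal of $X$ is an occupancy measure, every $k\times k$ minor of the projector is at most $8^k$, whatever the discount factor (Lemma 8). Its $k$-th singular value is therefore $O(m/k)$. This alone gives about $\sqrt m$ policy evaluations per Newton step, which is still quadratic time overall.

*Long steps.* We change the path parameter by a factor $1\pm\Theta(m^{-1/4})$ instead of $1\pm\Theta(m^{-1/2})$. Some coordinates then change by polynomial factors, but the new central point is only $\widetilde O(\sqrt m)$ away in relative entropy. We reach it with $\widetilde O(\sqrt m)$ iterations of mirror prox, for the price of the single Newton step above.

*Repairing the projector.* Mirror prox needs a projector of norm $\widetilde O(\sqrt m)$ in every local norm that it encounters. We damp the large singular values in advance and test the remaining bounds during the run. A failed test triggers a low-rank update that greatly increases a determinant. The bound on minors limits the number of such updates.

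### 1.4 Related Work

#### 1.4.1 On Solving MDPs

Table 1 lists the closest runtime results. Exact algorithms are developed and surveyed by Graur, Sidford and Tu [12]. Linear programming, and hence the exact solution of MDPs, was recently shown to be strongly polynomial, with a polynomial of large degree [13]. Our algorithm relies on the directed Laplacian solvers of Cohen et al. [14] for policy evaluation. The use of Schur complements of Eulerian graphs also comes from that line of work.

#### 1.4.2 On Linear Programs and Bilinear Saddle-Point Problems

Combining path following with Laplacian solvers is due to Daitch and Spielman [15], who treat flows with two nonzeros per variable. Our initialization by switching objectives is standard, as in [8].

Mirror prox is due to Nemirovski [16]. We analyze it with local norms [17, 2] and relative Lipschitzness [18]. The idea of testing smoothness during the run and paying for failures with low-rank updates comes from Karmarkar, O'Carroll and Sidford [19], and it resembles the width reduction of Christiano et al. [20]. Appendix A uses the recursive row sampling of [21]. As far as we know, the subdeterminant bound, the projector of Section 3.1 and the resulting runtimes are new.

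## 2 Preliminaries

Products, quotients and functions of vectors are taken entrywise. We write $X=\mathrm{diag}(x)$, and likewise for $\bar x$, $\hat x$ and $w$. A *projector onto* a subspace is a matrix with that range which fixes every vector in it.

### 2.1 Linear Programming Formulation

For $\gamma<1$, $M=\hat I-\gamma P$ and $q>0$, the dual linear program of a DMDP is
$$\max\ r^\top x\quad\text{subject to}\quad M^\top x=q,\quad x\ge0. \tag{1}$$
We have $\Pi M=I-\gamma P^\pi$. The inverse of this matrix is nonnegative, with row sums $(1-\gamma)^{-1}$. Say that $x\ge0$ *induces* $\pi$ if $x=\Pi^\top\hat I^\top x$, that is, if $\pi$ picks actions in proportion to $x$. For every $v$, and every $x$ that induces $\pi$,
$$v-v^\pi=(I-\gamma P^\pi)^{-1}\Pi(Mv-r),\qquad x=\Pi^\top(I-\gamma P^\pi)^{-\top}M^\top x. \tag{2}$$

### 2.2 Policy Evaluation

We use the following case of the solvers for row or column diagonally dominant systems.

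**Fact 1 ([14]).** *Let $P'$ be an $n\times n$ row-stochastic matrix, $u\in\mathbb R^n$ and $\gamma,\eta,\delta\in(0,1)$. With probability $1-\delta$, both $(I-\gamma P')^{-1}u$ and $(I-\gamma P')^{-\top}u$ can be computed to $\ell_2$ error $\eta\|u\|_2$ in time $\mathrm{nnz}(P')\,\mathrm{polylog}(n/((1-\gamma)\eta\delta))$.*

### 2.3 Central Path

Here and in Section 3, $M$ is an arbitrary matrix with $m\ge2$ rows, and $r,q$ are arbitrary vectors. We assume that the feasible set of (1) is bounded and contains a positive vector.

Let $x(r,\tau)$ maximize $r^\top x+\tau\sum_a\ln x_a$ over this set. It is the unique positive feasible point with
$$\tau/x+r\in\mathrm{range}(M). \tag{3}$$
We compare positive vectors by the symmetric divergence
$$\Phi(x,x')=\sum_a\Big(\frac{x_a}{x'_a}+\frac{x'_a}{x_a}-2\Big),$$
which is convex in each argument.

**Lemma 1.** *Let $x=x(r,\tau)$.*

1. *Every feasible $x'$ satisfies $r^\top(x'-x)=\tau\,(m-\sum_a x'_a/x_a)$.*
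2. *If $x'=x(r,\theta^2\tau)$ with $\theta>0$, then $\Phi(\theta x,x')=m(\theta+1/\theta-2)$.*
3. *If $x'=x(r',\tau)$, then $\tau\,\Phi(x,x')=(r-r')^\top(x-x')$.*

*Proof.* Part 1 follows from (3), since $x'-x$ is orthogonal to the range of $M$. For parts 2 and 3, add to it the same identity with the roles of the two points exchanged. In part 2, divide the sum by $\theta\tau$. ∎

## 3 Rescaled Mirror Prox Framework

We are given a feasible point $x^0$ and a number $U\ge m$ such that
$$x^0\ge\mathbf 1/U,\qquad \|r\|_\infty\le U,\qquad \|x\|_1\le U\ \text{ for all feasible }x.$$
In this section $\widetilde O$ hides powers of $\log U$, and $\lambda=\lceil\sqrt m\rceil$. A product of a matrix with a vector $u$ is computed *accurately* if its $\ell_2$ error is at most $U^{-p}\|u\|_2$ with probability $1-U^{-p}$, for a sufficiently large constant $p$.

**Definition 1 (Projector oracle).** A *$(B,\mathcal T)$-projector oracle* takes a vector $\bar x\in[U^{-4}/4,\,2U]^m$ within $\ell_1$ distance $1/4$ of the feasible set. It provides a projector $R$ onto $\mathrm{range}(M)$, with entries in $[-U,U]$, such that:

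1. every $k\times k$ minor of $\bar XR\bar X^{-1}$ has absolute value at most $e^B8^k$;
2. products with $R$ and $R^\top$ can be computed accurately in time $\mathcal T$.

**Theorem 4.** *Given a $(B,\mathcal T)$-projector oracle with $0\le B=\widetilde O(\sqrt m)$, Algorithm 1 returns with probability $1-1/U$ a vector $\bar x$ with $\|\ln(\bar x/x(r,1/U))\|_\infty\le 1/(8U)$. It runs in time $\widetilde O(m^{3/4}(\mathcal T+m))$.*

The algorithm follows a schedule of pairs $(r_j,\tau_j)$. The schedule starts at $(-1/x^0,1)$, raises $\tau$ to $16U^2$, replaces the objective by $r$ in one step, and lowers $\tau$ to $1/U$. We require $\theta_j=\sqrt{\tau_j/\tau_{j-1}}$ and $1/\theta_j$ to be at most $1+m^{-1/4}/2$. Thus $O(m^{1/4}\log U)$ steps suffice.

> **Algorithm 1: Path following**
>
> 1. Set $\bar x\leftarrow x^0$.
> 2. For each step $j=1,2,\dots$ of the schedule:
>    - Obtain $R$ from the oracle at $\bar x$. Set $\hat x\leftarrow\theta_j\bar x$ and $\Delta\leftarrow\lambda$.
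>    - While $\Delta>(8U)^{-2}$, replace $\hat x$ by the output of Algorithm 2 on $(\hat x,\Delta,R,r_j,\tau_j)$ and halve $\Delta$.
>    - Set $\bar x\leftarrow\hat x$.
> 3. Return $\bar x$.

Sections 3.1 and 3.2 describe one call to Algorithm 2. It works with $N=\hat XR\hat X^{-1}$, a projector onto $\mathrm{range}(\hat XM)$. Section 3.3 verifies that in every call, with $B'=B+2\lambda$,
$$\|N\|_2\le U^{O(1)},\qquad |\det N_{F,F'}|\le e^{B'}128^{k}\quad\text{whenever }|F|=|F'|=k. \tag{4}$$
Here $N_{F,F'}$ is the submatrix with rows $F$ and columns $F'$.

### 3.1 Design of Projectors

We maintain a set $Z\subseteq[m]$ of *marked* indices, initially empty. Let $w_a=1$ for $a\in Z$ and $w_a=1/\lambda$ otherwise. Define
$$Q=N\,(W^{-1}+N^\top WN)^{-1}(W^{-1}+N^\top W). \tag{5}$$
If $Nu=u$, then $(W^{-1}+N^\top W)u=(W^{-1}+N^\top WN)u$, so $Qu=u$. Hence $Q$ is a projector onto $\mathrm{range}(\hat XM)$ for every $Z$.

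Put $\Gamma=W^{1/2}NW^{1/2}$. Our potential is
$$\Psi(Z)=\det(I+\Gamma^\top\Gamma)=\sum_{|F|=|F'|}(\det N_{F,F'})^2\prod_{a\in F}w_a\prod_{b\in F'}w_b, \tag{6}$$
where the expansion is the Cauchy–Binet formula. By (4) and $m\le\lambda^2$,
$$1\le\Psi(Z)\le e^{2B'}\prod_a(1+128w_a)^2\le e^{2B'+256\lambda}\,129^{2|Z|}. \tag{7}$$

The next lemma says that a row, column or entry of $Q$ can be large only if marking its indices would greatly increase $\Psi$.

**Lemma 2.** *Let $Q$ be defined by $Z$. Let $Z'\supseteq Z$ and $\rho=\Psi(Z')/\Psi(Z)\ge1$. Then $\|Q\|_2\le2\lambda$, and for all $a,b\in Z'$,*
$$|Q_{ab}|\le2\sqrt\rho,\qquad \|Q^\top e_a\|_2\le2\sqrt{\lambda\rho},\qquad\|Qe_b\|_2\le2\sqrt{\lambda\rho}.$$

*Proof.* Let $C=\Gamma(I+\Gamma^\top\Gamma)^{-1}$, $E=C\Gamma^\top$ and $E'=\Gamma^\top C$. Substitution in (5) gives
$$Q=W^{-1/2}\big(CW^{-1/2}+EW^{1/2}\big). \tag{8}$$
The singular value decomposition of $\Gamma$ shows that $\|C\|_2\le1/2$, $E^2\preceq E\preceq I$, $CC^\top\preceq E$ and $C^\top C\preceq E'$. In particular $\|Q\|_2\le\lambda/2+\sqrt\lambda\le2\lambda$.

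Deleting row $a$ of $\Gamma$ multiplies $\Psi$ by $1-E_{aa}$. So the terms of (6) with $a\in F$ make up a fraction $E_{aa}$ of the sum. By symmetry, the terms with $b\in F'$ make up a fraction $E'_{bb}$. Differentiating $\Psi$ with respect to $\Gamma_{ab}$ gives
$$\Psi\,C_{ab}=\sum_{F\ni a,\ F'\ni b}\pm\det\Gamma_{F,F'}\,\det\Gamma_{F\setminus a,\,F'\setminus b}.$$
By Cauchy–Schwarz, the terms with both $a\in F$ and $b\in F'$ therefore make up a fraction at least $C_{ab}^2$.

Passing to $Z'$ decreases no term. It multiplies these three groups by at least $1/w_a$, $1/w_b$ and $1/(w_aw_b)$, respectively. Hence
$$E_{aa}\le\rho w_a,\qquad E'_{bb}\le\rho w_b,\qquad C_{ab}^2\le\rho w_aw_b.$$
The claims now follow from (8), which gives
$$|Q_{ab}|\le\frac{|C_{ab}|}{\sqrt{w_aw_b}}+\sqrt{\frac{E_{aa}}{w_a}},\quad \|Q^\top e_a\|_2\le(\sqrt\lambda+1)\sqrt{\frac{E_{aa}}{w_a}},\quad \|Qe_b\|_2\le\sqrt\lambda\Big(\sqrt{\frac{E'_{bb}}{w_b}}+1\Big).\ ∎$$

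On $\mathbb R^{2m}$ define a skew-symmetric matrix and two norms:
$$J=\begin{pmatrix}0&Q\\-Q^\top&0\end{pmatrix},\quad \|g\|_\circ=\max\{\|g\|_2,\sqrt\lambda\|g\|_\infty\},\quad \|d\|_\bullet=\min_{d=d'+d''}\Big(\|d'\|_2+\frac{\|d''\|_1}{\sqrt\lambda}\Big).$$
They satisfy $|\langle g,d\rangle|\le\|g\|_\circ\|d\|_\bullet$.

Fix $\kappa=10^8$. Call $g$ a *violation* if there are $d$ and $\beta>0$ with
$$\|d\|_\bullet\le\beta,\qquad\|g-Jd\|_\circ\le\lambda\beta,\qquad\|g\|_\circ>\kappa\lambda\beta .$$
The procedure $\mathrm{Repair}(g)$, which does not need to know $d$, finds a coordinate of largest absolute value in each of three vectors:

- $k_1$ in $g$;
- $k_2$ in $Je_{k_1}$, computed to entrywise error $1$;
- $k_3$ in $Jg$, computed to entrywise error $\|g\|_2$.

It then adds $k_1,k_2,k_3$, reduced modulo $m$, to $Z$.

**Lemma 3.** *If Repair is called only on violations, then it is called at most $2B'+256\lambda$ times.*

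*Proof.* Suppose a call multiplies $\Psi$ by $\rho$, and let $J$ be the matrix before the call. By Lemma 2 and the choice of $k_2$ and $k_3$,
$$\|Je_{k_1}\|_\infty\le2\sqrt\rho+2,\qquad \|Jg\|_\infty\le(2\sqrt{\lambda\rho}+2)\|g\|_2 .$$
With the Euclidean bounds of Lemma 2, this gives $\|Je_{k_1}\|_\circ\le4\sqrt{\lambda\rho}$ and $\|Jg\|_\circ\le4\lambda\sqrt\rho\,\|g\|_2$. Since $J^\top=-J$,
$$\sqrt\lambda\|g\|_\infty\le\sqrt\lambda\,|\langle Je_{k_1},d\rangle|+\lambda\beta\le5\sqrt\rho\,\lambda\beta,$$
$$\|g\|_2^2\le|\langle Jg,d\rangle|+\lambda\beta\|g\|_2\le5\sqrt\rho\,\lambda\beta\|g\|_2 .$$
As $g$ is a violation, $\rho\ge(\kappa/5)^2>e\cdot129^6$. After $t$ calls we thus have $\Psi\ge e^t129^{6t}$ and $|Z|\le3t$. Comparing with (7) bounds $t$. ∎

The matrix $Q$ is never formed. Appendix A shows how to apply it using dense matrices of order only $\widetilde O(\sqrt m)$.

**Lemma 4.** *Assume (4) and that $\widetilde O(\lambda)$ indices are marked in total. After preprocessing in time $\widetilde O(\lambda(\mathcal T+m))$, marking an index or accurately multiplying by $Q$ or $Q^\top$ takes time $\widetilde O(\mathcal T+m)$.*

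### 3.2 Halving the Divergence

Let $x^*=x(r,\tau)$ be the target, and suppose $\Phi(\hat x,x^*)\le\Delta\le\lambda$. Put
$$y^*=x^*/\hat x,\qquad z^*=1/y^*,\qquad y^0=x^0/\hat x,\qquad z^0=-\hat x\,r/\tau .$$
For $\xi=(y,z)$, let
$$G(\xi)=\big(z^0+Q(z-z^0)-1/y,\ \ -Q^\top(y-y^0)\big).$$
This is the gradient operator of a bilinear game with a logarithmic barrier on $y$.

By (3), $z^*-z^0$ lies in $\mathrm{range}(\hat XM)$, and $y^*-y^0$ is orthogonal to this space. So, for every $Z$ and with $\xi^*=(y^*,z^*)$,
$$G(\xi)=J(\xi-\xi^*)+(1/y^*-1/y,\,0),\qquad\langle G(\xi),\xi-\xi^*\rangle=\Phi(y,y^*). \tag{9}$$
In particular, a repair does not move the solution.

We work in the box $[1/(2\lambda),2\lambda]^{2m}$. It contains $\xi^*$ because $y^*_a+1/y^*_a\le\lambda+2\le2\lambda$. Define
$$V_\xi(\xi')=\sum_k\Big(\xi'_k\ln\frac{\xi'_k}{\xi_k}-\xi'_k+\xi_k\Big),\qquad h(\xi,\xi')=\|\sqrt\xi-\sqrt{\xi'}\|_2 .$$
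The inequality $\ln t\ge2(1-t^{-1/2})$ gives $h(\xi,\xi')^2\le V_\xi(\xi')$. The parameters are
$$\ell=1+\ln(2\lambda),\quad\sigma=\sqrt{\ell\lambda},\quad\beta_1=80\ell\sqrt\lambda,\quad\Lambda=240\kappa\ell\lambda,\quad T=\lceil4\Lambda\ell\rceil,\quad\eta=\frac{\Delta}{4\Lambda\sqrt\lambda}\le1 .$$
Let $\mathrm{Prox}_\xi(g)$ minimize $\langle g,\cdot\rangle+\Lambda V_\xi(\cdot)$ over the box. It equals $\xi\,e^{-g/\Lambda}$ with each entry clipped to the box.

> **Algorithm 2: Mirror prox with repairs**
>
> Set $Z\leftarrow\emptyset$ and $\xi=(y,z)\leftarrow\mathbf 1$. Repeat until $T$ iterations have been completed:
>
> 1. Compute $g$ with $\|g-G(\xi)\|_\circ\le\eta$. If $\|g\|_\circ>\kappa\lambda\beta_1$, call $\mathrm{Repair}(g)$ and restart this iteration.
> 2. Set $\xi'=(y',z')\leftarrow\mathrm{Prox}_\xi(g)$ and $\beta_2\leftarrow16\sqrt\ell\,h(\xi,\xi')+\eta$.
> 3. Compute $g'$ with $\|g'-J(\xi'-\xi)\|_\circ\le\eta$. If $\|g'\|_\circ>\kappa\lambda\beta_2$, call $\mathrm{Repair}(g')$ and restart this iteration.
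> 4. Set $g^+\leftarrow g+g'+(1/y-1/y',0)$ and $\xi^+\leftarrow\mathrm{Prox}_\xi(g^+)$. Record $y'$ and set $\xi\leftarrow\xi^+$.
>
> Return $\hat x\,\bar y$, where $\bar y$ is the average of the recorded vectors.

We first relate the entropic geometry to the two norms.

**Lemma 5.** *Let $\xi=(y,z)$ and $\xi'=(y',z')$ lie in the box.*

1. *If $h(\xi,\mathbf 1),h(\xi',\mathbf 1)\le7\sigma$, then $\|\xi-\xi'\|_\bullet\le16\sqrt\ell\,h(\xi,\xi')$ and $\|(1/y-1/y',0)\|_\circ\le56\lambda\sigma$.*
2. *If $h(\xi,\mathbf 1)\le3\sigma$ and $\xi'=\mathrm{Prox}_\xi(g)$ with $\|g\|_\circ\le\Lambda\sqrt\lambda$, then $h(\xi,\xi')\le4\sigma$ and $\xi'\le e\,\xi$.*

*Proof.* For part 1, put $u=\sqrt\xi-\sqrt{\xi'}$ and write
$$\xi-\xi'=2u+u\,\big((\sqrt\xi-\mathbf 1)+(\sqrt{\xi'}-\mathbf 1)\big).$$
The first summand has $\ell_2$ norm $2\|u\|_2$. The second has $\ell_1$ norm at most $14\sigma\|u\|_2$, by Cauchy–Schwarz. This proves the first bound. For the second, use $|1/y_a-1|\le4\lambda|\sqrt{y_a}-1|$ and $|1/y_a-1/y_a'|\le2\lambda$, both valid in the box.

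For part 2, the vector $u=g/\Lambda$ has $\|u\|_\infty\le1$ and $\|u\|_2\le\sqrt\lambda$. Clipping moves each entry toward that of $\xi$. So $\xi'\le e\,\xi$ and $|\sqrt{\xi'_k}-\sqrt{\xi_k}|\le|u_k|\sqrt{\xi_k}$. Hence $h(\xi,\xi')\le\|u\|_2+\|u\|_\infty h(\xi,\mathbf 1)\le4\sigma$. ∎

**Lemma 6.** *Assume (4), $\Phi(\hat x,x^*)\le\Delta$ and $(8U)^{-2}\le\Delta\le\lambda$. Then Algorithm 2 returns a vector with $\Phi(\hat x\bar y,x^*)\le\Delta/2$, using $\widetilde O(\lambda)$ repairs and $\widetilde O(\lambda)$ products with $Q$ and $Q^\top$.*

*Proof.* *Initial divergence.* If $y^*_a=e^t$, then $y_a^*$ and $z_a^*$ together contribute $2t\sinh t-2(\cosh t-1)$ to $V_{\mathbf 1}(\xi^*)$. This is at most $(1+|t|)\cdot2(\cosh t-1)$, because $t\coth(t/2)\le|t|+2$. Therefore $V_{\mathbf 1}(\xi^*)\le\ell\Delta$ and $h(\xi^*,\mathbf 1)\le\sigma$.

We show by induction that every completed iteration satisfies
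$$\Phi(y',y^*)\le\Lambda\big(V_\xi(\xi^*)-V_{\xi^+}(\xi^*)\big)+\Delta/4. \tag{10}$$
If (10) has held so far, then $V_\xi(\xi^*)\le\ell\Delta+T\Delta/(4\Lambda)\le4\sigma^2$. Thus $h(\xi,\xi^*)\le2\sigma$ and $h(\xi,\mathbf 1)\le3\sigma$.

*Failed tests.* If the test in step 1 fails, take $d=\xi-\xi^*$. By (9) and Lemma 5,
$$\|d\|_\bullet\le32\ell\sqrt\lambda\le\beta_1,\qquad\|g-Jd\|_\circ\le56\lambda\sigma+\eta\le\lambda\beta_1 .$$
So $g$ is a violation.

If that test passes, then $\|g\|_\circ\le\kappa\lambda\beta_1=\Lambda\sqrt\lambda/3$. Lemma 5 gives $h(\xi,\xi')\le4\sigma$ and $\|\xi'-\xi\|_\bullet\le\beta_2\le\beta_1$. So a failure in step 3 is also a violation, with $d=\xi'-\xi$ and $\beta=\beta_2$.

*Completed iterations.* If both tests pass, then $\|g^+\|_\circ\le3\kappa\lambda\beta_1=\Lambda\sqrt\lambda$. Hence $h(\xi,\xi^+)\le4\sigma$ and $y^+\le e\,y$. Write $h_1=h(\xi,\xi')$ and $h_2=h(\xi',\xi^+)\le8\sigma$. The optimality conditions of the two prox steps are
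$$\langle g,\xi'-\xi^+\rangle\le\Lambda\big(V_\xi(\xi^+)-V_{\xi'}(\xi^+)-V_\xi(\xi')\big),$$
$$\langle g^+,\xi^+-\xi^*\rangle\le\Lambda\big(V_\xi(\xi^*)-V_{\xi^+}(\xi^*)-V_\xi(\xi^+)\big).$$
Adding them yields
$$\langle g^+,\xi'-\xi^*\rangle\le\Lambda\big(V_\xi(\xi^*)-V_{\xi^+}(\xi^*)\big)+\langle g^+-g,\xi'-\xi^+\rangle-\Lambda(h_1^2+h_2^2). \tag{11}$$

We bound the two parts of $g^+-g$ separately. The test in step 3 and Lemma 5 give
$$\langle g',\xi'-\xi^+\rangle\le\kappa\lambda\beta_2\cdot16\sqrt\ell\,h_2\le256\kappa\ell\lambda\,h_1h_2+128\kappa\ell\lambda^{3/2}\eta .$$
For the barrier, $\sqrt{y^+}\le2\sqrt y$ implies, entrywise,
$$\frac{(\sqrt y+\sqrt{y'})(\sqrt{y'}+\sqrt{y^+})}{y\,y'}\le\frac4y+\frac4{y'}\le16\lambda .$$
By Cauchy–Schwarz, $\langle1/y-1/y',y'-y^+\rangle\le16\lambda h_1h_2$. The two multiples of $h_1h_2$ sum to at most $2\Lambda h_1h_2$, so the last term of (11) absorbs them.

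Finally, $\|g^+-G(\xi')\|_\circ\le2\eta$ and $\|\xi'-\xi^*\|_\bullet\le96\ell\sqrt\lambda$. By (9), the left side of (11) is at least $\Phi(y',y^*)-192\ell\sqrt\lambda\,\eta$. The terms containing $\eta$ total at most $\Lambda\sqrt\lambda\,\eta=\Delta/4$. This proves (10).

*Averaging.* Summing (10) and using convexity gives
$$\Phi(\hat x\bar y,x^*)=\Phi(\bar y,y^*)\le\Lambda\ell\Delta/T+\Delta/4\le\Delta/2 .$$
We have $T=\widetilde O(\lambda)$, and Lemma 3 bounds the number of restarts. ∎

### 3.3 Following the Path

*Proof of Theorem 4.* Write $x^j=x(r_j,\tau_j)$. By (3), this agrees with the given $x^0$ when $j=0$. Lemma 1(1) gives $\sum_ax^0_a/x^j_a\le m+2U^3\le3U^3$, so all entries of $x^j$ lie in $[U^{-4}/3,U]$. Parts 2 and 3 of that lemma give $\Phi(\theta_jx^{j-1},x^j)\le\lambda/4$ at every step of the schedule.

Assume inductively that $\|\ln(\bar x/x^{j-1})\|_\infty\le1/(8U)$ at the start of step $j$. Then $\|\bar x-x^{j-1}\|_1\le1/4$, and $\bar x$ is a valid input to the oracle. Moreover,
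$$\Phi(\theta_j\bar x,x^j)+2m\le e^{1/(8U)}(\lambda/4+2m)\le\lambda+2m .$$
So the invariant $\Phi(\hat x,x^j)\le\Delta$ holds when the inner loop starts.

We claim that this invariant implies (4). The entries of $\hat x$ are within a factor $2\lambda$ of those of $x^j$. Hence $N$, $y^0$ and $z^0$ have norm $U^{O(1)}$.

For the minors, let $t_a\ge1$ be the larger of $\hat x_a/(\theta_j\bar x_a)$ and its reciprocal. A $k\times k$ minor of $N$ is the corresponding minor of $\bar XR\bar X^{-1}$ times a factor of at most $16^k\prod_a\max\{1,t_a/4\}$. Since $\ln(t/2)\le t+1/t-2$ for $t\ge1$, comparing both vectors with $x^j$ gives
$$\sum_a\ln\max\{1,t_a/4\}\le\Phi(\hat x,x^j)+\Phi(\theta_j\bar x,x^j)\le2\lambda .$$
This proves (4).

Lemma 6 therefore maintains the invariant, and the loop ends with $\Phi(\hat x,x^j)\le(8U)^{-2}$. Because $2\cosh t-2\ge t^2$, this completes the induction.

There are $\widetilde O(m^{1/4})$ calls to Algorithm 2. All required precisions are $U^{-O(1)}$, so Lemmas 4 and 6 bound the time of each call by $\widetilde O(\lambda(\mathcal T+m))$. A union bound covers the $U^{O(1)}$ randomized subroutine calls. ∎

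## 4 DMDPs and Mixing AMDPs

We return to $M=\hat I-\gamma P$ with $\gamma<1$ and $m=A_{\rm tot}\ge2$. Section 4.1 constructs a projector oracle from policy evaluation. Section 4.2 turns the output of Theorem 4 into a policy.

### 4.1 Bound on Subdeterminants

The main step is a statement about Eulerian Laplacians with one vertex removed.

**Lemma 7.** *Let $\mathcal L$ be an invertible matrix with nonpositive off-diagonal entries and nonnegative row and column sums. For $t\in[k]$, take indices $u_t\ne v_t$ and $j_t$, and a number $0\le f_t\le-\mathcal L_{u_tv_t}$. Then*
$$\Big|\det\big[f_t(e_{u_t}-e_{v_t})^\top\mathcal L^{-1}e_{j_s}\big]_{t,s\in[k]}\Big|\le8^k .$$

*Proof.* We may assume that the $j_t$ are distinct, since otherwise the determinant vanishes.

*Reduction to small order.* Let $F$ contain all $u_t,v_t,j_t$, and let $F'$ be its complement. The matrix $\mathcal L$ is a nonsingular M-matrix, so $\mathcal L_{F'F'}^{-1}$ exists and is nonnegative. Consider the Schur complement
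$$\mathcal L_{FF}-\mathcal L_{FF'}\mathcal L_{F'F'}^{-1}\mathcal L_{F'F}.$$
It is entrywise at most $\mathcal L_{FF}$, and its inverse is $(\mathcal L^{-1})_{FF}$. Its row sums are $(\mathcal L\mathbf 1)_F-\mathcal L_{FF'}\mathcal L_{F'F'}^{-1}(\mathcal L\mathbf 1)_{F'}\ge0$, and its column sums are nonnegative for the same reason. So we may assume that $\mathcal L$ has order $d\le3k$.

*Expansion over trees.* Let $\mathcal L'$ be $\mathcal L$ with row $j_t$ replaced by $f_t(e_{u_t}-e_{v_t})^\top$ for each $t$. The determinant in the lemma equals $\det(\mathcal L'\mathcal L^{-1})$.

Add a vertex $0$ and set $e_0=0$. Define nonnegative edge weights by
$$\varphi_{uv}=-\mathcal L_{uv}\ \ (u\ne v),\qquad\varphi_{u0}=(\mathcal L\mathbf 1)_u,\qquad\varphi_{0u}=(\mathcal L^\top\mathbf 1)_u .$$
Row $u$ of $\mathcal L$ is then $\sum_{v\ne u}\varphi_{uv}(e_u-e_v)^\top$.

Expand $\det\mathcal L'$ by multilinearity. Each term uses the $k$ edges $(u_t,v_t)$ and one outgoing edge for each unreplaced row. Its incidence determinant is $\pm1$ if these edges form a spanning tree of $\{0,\dots,d\}$ when directions are ignored, and is zero otherwise. Distinct nonzero terms use distinct sets of directed edges. As $f_t\le\varphi_{u_tv_t}$,
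$$|\det\mathcal L'|\le\sum_{\text{spanning trees}}\ \prod_{\{u,v\}\text{ in the tree}}(\varphi_{uv}+\varphi_{vu})=\det(\mathcal L+\mathcal L^\top).$$
The equality is the matrix-tree theorem.

*Comparison with the symmetric part.* Let $H=(\mathcal L+\mathcal L^\top)/2\succeq0$. If $H$ is singular, then $\det\mathcal L'=0$. Otherwise $H^{-1/2}\mathcal LH^{-1/2}$ is the identity plus a skew-symmetric matrix, so $|\det\mathcal L|\ge\det H$. This is the Ostrowski–Taussky inequality. Hence $|\det\mathcal L'|\le2^d|\det\mathcal L|\le8^k|\det\mathcal L|$. ∎

**Lemma 8.** *Let $x>0$ satisfy $M^\top x\ge0$ and induce $\pi$. Then $R=M(I-\gamma P^\pi)^{-1}\Pi$ is a projector onto $\mathrm{range}(M)$ with $\|R\|_\infty\le2/(1-\gamma)$. Every $k\times k$ minor of $XRX^{-1}$ has absolute value at most $8^k$.*

*Proof.* The first claims follow from $\Pi M=I-\gamma P^\pi$ and $\|M\|_\infty\le2$. Put $L=\hat I^\top XM$. Since $\Pi=(\hat I^\top X\hat I)^{-1}\hat I^\top X$, the matrix $L$ is invertible and $XRX^{-1}=XML^{-1}\hat I^\top$.

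Consider the following matrix, indexed by $\mathcal S\cup\mathcal A$:
$$\mathcal L=\begin{pmatrix}\hat I^\top X\hat I&-\hat I^\top X\\-\gamma XP&X\end{pmatrix}.$$
Its row sums are $(0,(1-\gamma)x)$ and its column sums are $(M^\top x,0)$. Its Schur complement onto $\mathcal S$ is $L$, so it is invertible. For a state $j$ we have $\mathcal L^{-1}e_j=(v,\gamma Pv)$, where $v=L^{-1}e_j$. Therefore
$$(XRX^{-1})_{ab}=x_a\,(e_{i(a)}-e_a)^\top\mathcal L^{-1}e_{i(b)} .$$
Since $x_a=-\mathcal L_{i(a),a}$, Lemma 7 applies. ∎

### 4.2 Rounding to Optimal Policy

We first choose a starting point. The construction has a parameter $\zeta\ge0$, which is nonzero only in Section 5. Let $\pi$ be the uniform policy. Use Fact 1 to compute a vector $f$ within $\ell_1$ distance $1/4$ of $(I-\gamma P^\pi)^{-\top}(\mathbf 1+\zeta q_0)\ge\mathbf 1$. Set $x^0=\Pi^\top f$, and *define* $q=M^\top x^0$. Then $x^0$ is feasible for (1), and
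$$x^0\ge\frac{\mathbf 1}{2m},\qquad\|q-\mathbf 1-\zeta q_0\|_1\le\frac12. \tag{12}$$

The entries of $M$ lie in $[-1,1]$, and $q\ge\mathbf 1/2$. So every $\bar x$ within $\ell_1$ distance $1/4$ of the feasible set satisfies $M^\top\bar x\ge0$, as Lemma 8 requires.

*Proof of Theorem 1.* Take $\zeta=0$ and $U=4m/((1-\gamma)\epsilon\delta)$, and compute $x^0$ with failure probability $\delta/2$. Every feasible $x$ has $\|x\|_1=\|q\|_1/(1-\gamma)\le U$. Lemma 8 and Fact 1 provide a $(0,\widetilde O(\mathrm{nnz}(P)))$-projector oracle. Since $m\le\mathrm{nnz}(P)$, Theorem 4 gives an approximation $\bar x$ to $x=x(r,1/U)$ in the claimed time.

Let $\pi$ choose at each state an action $a$ with the largest $\bar x_a$. Feasibility gives $\sum_{a\in\mathcal A_i}x_a\ge q_i\ge1/2$, so each chosen action has $x_a\ge1/(4m)$.

By (3), there is a vector $v$ with $Mv-r=1/(Ux)>0$. The first identity in (2) gives $v\ge v^{\pi'}$ for every policy $\pi'$. It also gives
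$$v-v^\pi\le\frac{4m}{U(1-\gamma)}\mathbf 1\le\epsilon\mathbf 1 .\qquad∎$$

*Proof of Theorem 2.* We use the standard reduction to discounting, as in [22]. Submultiplicativity gives $\|(P^\pi)^t-\mathbf 1(\nu^\pi)^\top\|_\infty\le2^{1-\lfloor t/t_{\rm mix}\rfloor}$ for all $t\ge0$. Summing with weights $(1-\gamma)\gamma^t$ shows that
$$\|\mu^\pi_\gamma-\mu^\pi_1\|_1\le4(1-\gamma)t_{\rm mix}\quad\text{for every }\pi\text{ and }q_0. \tag{13}$$
Also $r^\top\mu^\pi_\gamma=(1-\gamma)q_0^\top v^\pi$. It therefore suffices to apply Theorem 1 with accuracy $\epsilon/3$ and $1-\gamma=\epsilon/(12t_{\rm mix})$. ∎

## 5 Constrained MDPs

Each additional constraint adds one unstructured column to the projector. The factor $e^B$ in Definition 1 pays for these columns.

*Proof of Theorem 3.* The function $\psi(\mu)=\min_k(D^\top\mu-c)_k$ is $1$-Lipschitz in $\ell_1$. By (13), it is enough to treat $\gamma<1$.

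*Formulation.* Take $x^0$ and $q$ from (12) with $\zeta=10n/\epsilon$, and let $\alpha=(1-\gamma)/\zeta$. Consider the program in $m'=m+K+1$ variables
$$\max\ t\quad\text{subject to}\quad M^\top x=q,\quad u+t\mathbf 1-\alpha D^\top x=5\cdot\mathbf 1-c,\quad(x,u,t)\ge0 .$$
Whenever $x\ge0$ and $M^\top x=q$, we have $\alpha\|x\|_1\le2$. The equations then force $u+t\mathbf 1\in[2,8]^K$. So the feasible set is bounded, and $x=x^0$, $t=1$ gives a feasible point with $u\ge\mathbf 1$. Let $U$ be a sufficiently large polynomial in $m$, $(1-\gamma)^{-1}$, $1/\epsilon$ and $1/\delta$.

*Projector.* With $R$ from Lemma 8, the constraint matrix and our projector are
$$M'=\begin{pmatrix}M&-\alpha D\\0&I\\0&\mathbf 1^\top\end{pmatrix},\qquad R'=\begin{pmatrix}R&\alpha(R-I)D&0\\0&I&0\\0&\mathbf 1^\top&0\end{pmatrix}.$$
Direct multiplication gives $R'M'=M'$, and the columns of $R'$ lie in $\mathrm{range}(M')$. Products with $R'$ and its transpose take time $\widetilde O(\mathrm{nnz}(P)+\mathrm{nnz}(D))$.

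After the scaling in Definition 1, all entries of $R'$ are at most $8U^6$ in absolute value. Expand a $k\times k$ minor along those of its columns that are among the last $K+1$. By Lemma 8, it is at most $(8m'U^6)^{K+1}8^k$. Thus $B=O(K\log U)=\widetilde O(\sqrt m)$, and Theorem 4 applies.

*Rounding.* Suppose that $x\ge0$ induces $\pi$ and is within $\ell_1$ distance $1/4$ of a solution of $M^\top x=q$. By (2) and (12),
$$\|\alpha x-\mu^\pi_\gamma\|_1\le\|M^\top x-\zeta q_0\|_1/\zeta\le2n/\zeta .$$
Every policy is induced by a feasible $x$. So the optimum of the program is at least $5+\max_\pi\psi(\mu_\gamma^\pi)-2n/\zeta$. By Lemma 1(1), the central point $(x,u,t)$ at $\tau=1/U$ is within $m'/U$ of that optimum.

The first block $\bar x$ of the output satisfies $\|\bar x-x\|_1\le1/4$. The policy $\bar\pi$ that it induces therefore has
$$\psi(\mu^{\bar\pi}_\gamma)\ge t-5-\frac\alpha4-\frac{2n}\zeta\ge\max_\pi\psi(\mu_\gamma^\pi)-\frac{5n}\zeta-\frac{m'}U\ge\max_\pi\psi(\mu_\gamma^\pi)-\epsilon .\qquad∎$$

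## 6 Conclusion

We have shown that sparse discounted, mixing and constrained MDPs can be solved to high precision in subquadratic time, with only logarithmic dependence on the horizon. Several questions remain.

*Nearly linear time.* We do not reach $\widetilde O(\mathrm{nnz}(P))$. A nearly linear solver for the Newton systems at occupancy measures would already give $\widetilde O(\mathrm{nnz}(P)\sqrt{A_{\rm tot}})$.

*Many actions or dense transitions.* Our bound does not improve on [9] for dense instances. It would be useful to replace $A_{\rm tot}^{3/4}$ by $n^{3/4}$, perhaps through the weighted barriers of [8].

*Finite precision.* We count real operations and have not analyzed bit complexity. We have also made no attempt to optimize constants.

## Appendix A: Applying the Projector

Here we prove Lemma 4. By (5), it suffices to apply the inverse of $H_Z=W^{-1}+N^\top WN$. We use two standard facts. Each holds with probability $1-U^{-p}$ when its hidden constant is large enough.

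- *Johnson–Lindenstrauss sketching* [23]. A scaled random sign matrix with $O(\log U)$ rows preserves the squared norms of $m$ fixed vectors up to a factor $2$.
- *Matrix Chernoff* [24]. Let $H=\sum_a n_an_a^\top+\chi I$ with $\chi>0$. Keep term $a$ independently with probability $p_a\ge\min\{1,\Theta(\log U)\,n_a^\top H^{-1}n_a\}$, and scale it by $1/p_a$. The result, including $\chi I$, lies between $\frac12H$ and $\frac32H$.

### A.1 No Marked Indices

Let $\chi_j=2^j\lambda^2$ and $H_j=N^\top N+\chi_jI$, so that $H_\emptyset=H_0/\lambda$. Choose $j_0=O(\log U)$ with $\chi_{j_0}\ge\|N\|_2^2$. For $j=j_0,\dots,0$ we construct
$$\widetilde H_j=N_j^\top N_j+\chi_jI\quad\text{with}\quad\tfrac12H_j\preceq\widetilde H_j\preceq\tfrac32H_j,$$
where $N_j$ consists of $\widetilde O(\lambda)$ rescaled rows of $N$. For $j=j_0$, no rows are needed.

We store only the indices and scalings of these rows. A product with $N_j$ or $N_j^\top$ then costs one product with $N$ or $N^\top$. We form $\chi_jI+N_jN_j^\top$ using $\widetilde O(\lambda)$ products, and invert it in time $\widetilde O(\lambda^3)=\widetilde O(\lambda m)$. The Woodbury identity
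$$\widetilde H_j^{-1}=\chi_j^{-1}\big(I-N_j^\top(\chi_jI+N_jN_j^\top)^{-1}N_j\big)$$
now lets us apply $\widetilde H_j^{-1}$ in time $\widetilde O(\mathcal T+m)$.

It remains to choose the rows at level $j$, given level $j+1$. We have $\frac12H_j\preceq\widetilde H_{j+1}\preceq3H_j$. So $O(\log U)$ preconditioned Richardson steps apply $H_j^{-1}$ accurately. With $n_a=N^\top e_a$,
$$n_a^\top H_j^{-1}n_a=\Big\|\begin{pmatrix}N\\ \sqrt{\chi_j}\,I\end{pmatrix}H_j^{-1}N^\top e_a\Big\|_2^2 .$$
Sketching estimates all these numbers from $O(\log U)$ solves. We scale the estimates up by a constant and add $1/m$ to each, which absorbs the error of the solves.

The exact numbers sum to $\sum_s s^2/(s^2+\chi_j)$, where $s$ ranges over the singular values of $N$. By (7), this is at most
$$\sum_s\ln(1+s^2/\lambda^2)=\ln\Psi(\emptyset)=\widetilde O(\lambda).$$
Sampling therefore gives $\widetilde H_j$ with $\widetilde O(\lambda)$ rows, with high probability. Finally, Richardson iteration with $\widetilde H_0$ applies $H_\emptyset^{-1}$ accurately in time $\widetilde O(\mathcal T+m)$.

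### A.2 Marking an Index

Marking a new index $a$ adds $(1-1/\lambda)n_an_a^\top$ and $-(\lambda-1)e_ae_a^\top$ to $H_Z$. So $H_Z=H_\emptyset+\Theta\Sigma\Theta^\top$, where $\Theta$ has columns $n_a,e_a$ for $a\in Z$, in order of marking, and $\Sigma$ is diagonal and invertible. A product with $\Theta$ or $\Theta^\top$ costs one product with $N^\top$ or $N$. With $Y=\Sigma^{-1}+\Theta^\top H_\emptyset^{-1}\Theta$, the Woodbury identity gives
$$H_Z^{-1}=H_\emptyset^{-1}-H_\emptyset^{-1}\Theta Y^{-1}\Theta^\top H_\emptyset^{-1},\qquad Y^{-1}=\Sigma-\Sigma\Theta^\top H_Z^{-1}\Theta\Sigma .$$

After each individual rank-one update, the updated matrix is still $\succeq I$. The second formula therefore shows that every leading principal submatrix of $Y$ has an inverse of norm $U^{O(1)}$.

Each rank-one update appends a row and a column to $Y$, which we compute with one solve in $H_\emptyset$. Block inversion updates the stored $Y^{-1}$ in time $O(|Z|^2)=\widetilde O(m)$. The first formula then applies $H_Z^{-1}$ in time $\widetilde O(\mathcal T+m)$.

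### A.3 Errors

Every matrix above, and every inverse that we store, has norm $U^{O(1)}$. An error $U^{-p}$ in the products with $N$ thus perturbs each stored inverse and each formula by at most $U^{O(1)-p}$. Richardson iteration contracts by a constant factor in the norm of its system, so its per-step errors sum geometrically.

Errors do not compound across levels, because level $j+1$ is used only to choose the sampling probabilities for level $j$. The spectral bounds on $\widetilde H_j$ hold for all vectors at once, so later queries may be adaptive. Taking $p$ large enough proves Lemma 4. ∎
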